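# Covering problems and the uncapacitated plant location problem on partial $k$-trees: an $\tilde O(n+m^{k+1})$ algorithm and a matching conditional lower bound for $k\ge2$

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Consider a network of treewidth at most $k$, with $k$ fixed, on $n$ vertices, $m$ of which are possible facility locations. We show that the decision to add a facility to a given set of open facilities has to be considered at no more than one vertex of an elimination tree. This leads to exact algorithms using $(n+m^{k+1})\log^{O(1)}n$ arithmetic operations for the minimum cost covering problem, the minimum cost operating problem and the uncapacitated plant location problem. It also gives an $O(nm^k)$ algorithm for arbitrary nondecreasing transportation costs. For every $k\ge2$ and each of the three problems, the exponent $k+1$ cannot be lowered unless the minimum weight clique hypothesis fails.

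KEY WORDS & PHRASES: *location theory, covering, plant location, treewidth, dynamic programming, conditional lower bounds*

## 1. INTRODUCTION

A company with clients at the $n$ junctions of a road network must decide which of $m$ candidate facilities to open, each at a known cost. If every facility has a service radius and all clients must be reached, we have the *minimum cost covering problem*. If a client may be left unserved at a penalty, we have the *minimum cost operating problem*. If there are no radii and every client is charged in proportion to the distance to the nearest open facility, we have the *uncapacitated plant location problem*.

KOLEN [12] solved these problems on trees in $O(n^2)$, $O(n^2)$ and $O(n^3)$ time respectively. His algorithms rest on the theorem that the neighborhoods containing an end of a longest path are nested. On a single cycle this property fails, and so does the integrality of the linear programming relaxation. We treat the three problems on *partial $k$-trees*, i.e., networks of treewidth at most $k$. Trees are the case $k=1$, and $k=2$ includes all outerplanar and series-parallel networks.

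For fixed $k$, and counting arithmetic operations at unit cost, we prove the following.

1. Each of the three problems can be solved in $(n+m^{k+1})\log^{O(1)}n$ time (Theorem 3.8).
2. Each can be solved in $O(nm^k)$ time, even if every client has its own nondecreasing transportation cost function (Theorem 3.9).
3. If $k\ge2$, $\varepsilon>0$ and the minimum weight clique hypothesis holds, then none of them can be solved in $O(n^{k+1-\varepsilon})$ time. Nor can they be solved in $O(m^{k+1-\varepsilon})$ time when $n=\Theta(m^\gamma)$, for any fixed $1\le\gamma<k+1$ (Theorem 5.3 and Corollary 5.4).

On trees, SHAH & FARACH-COLTON [17] reduced the time for plant location to $O(n\log n)$, and we claim no improvement for $k=1$. For plant location on series-parallel networks, HASSIN & TAMIR [11] obtained $O(n^4)$ and AGEEV [2] obtained $O(nm^3)$. GIMADI [9] reduced the latter bound to $O(nm^{2.5})$ for outerplanar networks. On all these networks our bounds are $O(nm^2)$ and $(n+m^3)\log^{O(1)}n$.

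For partial $k$-trees, GRANOT & SKORIN-KAPOV [10] gave an $O(n^{k+2})$ algorithm. TSIDULKO [18] quotes the known bound as $O(n^{k+1})$. We know of no earlier proof of that figure, which for $k=2$ and $m=n$ would supersede [9], but we claim no priority for it. Our first result improves on it by a polynomial factor whenever $m\le n^{1-\delta}$ for a fixed $\delta>0$, and is nearly linear when $m\le n^{1/(k+1)}$. The third result shows, under the hypothesis and for $k\ge2$, that no further polynomial improvement is possible.

In Section 2 we write the three problems as special cases of one problem.

In Section 3 we state the property which takes the place of nested neighborhoods, derive the algorithm, and bound its running time.

In Section 4 we work through an instance of each problem.

In Section 5 we prove the lower bound.

## 2. PROBLEM FORMULATION

Let $G=(V,E)$ be a connected graph on $n\ge2$ vertices with positive edge lengths, and let $d(u,v)$ be the shortest path distance. We assume that $G$ is a *partial $k$-tree*. This means that $G$ is a subgraph of a graph which can be built one vertex at a time, each new vertex being joined to at most $k$ pairwise adjacent earlier vertices. All constants, including the exponent in $\log^{O(1)}n$, may depend on $k$.

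There is a client at every vertex. The $m$ facilities are located at distinct vertices. Facility $j$ has location $s_j$, cost $c_j\ge0$ and radius $r_j\ge0$. For a nonempty set $S$ of facilities put

$$e_j(v)=d(v,s_j)-r_j,\qquad e_S(v)=\min_{j\in S}e_j(v).$$

Every vertex $v$ has a nondecreasing real function $\varphi_v$, which can be evaluated in constant time. If $S$ is open, then $v$ pays $t(v,S)=\varphi_v(e_S(v))$. Our problem is

$$\min_{S\ne\emptyset}\ C(S),\qquad C(S)=\sum_{j\in S}c_j+\sum_{v\in V}t(v,S).\tag{2.1}$$

For the *minimum cost operating problem* with penalties $p_v\ge0$, take $\varphi_v(x)=p_v$ if $x>0$ and $\varphi_v(x)=0$ otherwise. The optimum of (2.1) is then compared with the cost $\sum_vp_v$ of opening nothing.

The *minimum cost covering problem* is the special case $p_v=1+\sum_jc_j$. An optimal solution then pays a penalty only if no cover exists.

For the *uncapacitated plant location problem* with weights $w_v\ge0$, take all radii zero and $\varphi_v(x)=w_vx$.

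We say that $v$ *prefers* $i$ to $j$ if $e_i(v)<e_j(v)$, or if $e_i(v)=e_j(v)$ and $i<j$. When $S$ is open, $v$ is *served* by the member of $S$ which it prefers most, whether or not $v$ lies within its radius. We write $S+j$ for $S\cup\{j\}$ and $S-j$ for $S\setminus\{j\}$.

## 3. ALGORITHM

We call $G$ *rooted* if we are given a rooted tree on $V=\{1,\dots,n\}$, not necessarily a subgraph of $G$, and sets $B(v)$ with the following properties.

* (R1) $B(v)$ consists of at most $k$ proper ancestors of $v$, including the parent if there is one. If $u$ is a child of $v$, then $B(u)\subseteq B(v)+v$.
* (R2) For every edge $uv$ of $G$, either $u\in B(v)$ or $v\in B(u)$.
* (R3) The vertices are numbered in postorder, and siblings with the same set $B$ are visited consecutively.

This is the usual elimination tree. It is obtained in $O(n)$ time from a tree decomposition of width at most $k$, which can itself be found in $O(n)$ time (BODLAENDER [4]). Take the corresponding elimination order, let $B(v)$ be the set of later neighbors of $v$ in the filled graph, make the first of them the parent of $v$, and renumber.

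Let $D(v)$ consist of $v$ and its descendants. Its largest vertex is $v$, and the root is $n$. A *group* of $v$ is the union $I$ of the sets $D(u)$ over all children $u$ of $v$ having one given set $B(u)$. We denote that set by $B(I)$. Thus $D(v)-v$ is partitioned into at most $2^{k+1}$ groups, and each group is an interval of integers.

**EXAMPLE 3.1.** Let $G$ be the cycle $3,1,5,4,6,2,3$ with unit lengths. Give vertices 1 and 2 the parent 3, vertices 3 and 4 the parent 5, and vertex 5 the parent 6. Take $B(1)=\{3,5\}$, $B(2)=\{3,6\}$, $B(3)=B(4)=\{5,6\}$, $B(5)=\{6\}$ and $B(6)=\emptyset$. The groups of 3 are $\{1\}$ and $\{2\}$. The only group of 5 is $\{1,2,3,4\}$. □

For a set $Q$ of facilities and a facility $j$, the *region* $R(Q,j)$ is the set of vertices which prefer $j$ to every member of $Q$. It is empty if $j\in Q$, and it is $V$ if $Q=\emptyset$. We say that $j$ *enters $Q$ at $v$* if $R(Q,j)$ contains $v$ but no vertex of $B(v)$. The following theorem is proved in the Appendix.

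**THEOREM 3.2.** *If $R(Q,j)$ is nonempty, then $j$ enters $Q$ at exactly one vertex $v$. This is the largest vertex of $R(Q,j)$, and $s_j\in R(Q,j)\subseteq D(v)$. For $u$ on the tree path from $s_j$ to the root, $B(u)$ meets $R(Q,j)$ if and only if $u<v$.*

The proof uses the well-known connectedness of service regions, which is also exploited in [9] and, for planar networks, by MARX & PILIPCZUK [14]. We use it for counting. A dynamic program which records the facilities serving $B(v)+v$ has up to $m^{k+1}$ states at each vertex. By Theorem 3.2, however, there are only $O(m^{k+1})$ triples $(v,Q,j)$ *in the whole network* such that $|Q|\le k$ and $j$ enters $Q$ at $v$. We now derive a recurrence which needs work only at these triples.

Let $Q\neq\emptyset$, and let $A(v,Q)$ be the set of facilities which enter $Q$ at a vertex of $D(v)$. By Theorem 3.2 these are the $j$ with $\emptyset\ne R(Q,j)\subseteq D(v)$. Define the *savings*

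$$\sigma(v,Q)=\max_{A\subseteq A(v,Q)}\bigl(C(Q)-C(Q\cup A)\bigr),\qquad \sigma^-(v,Q)=\sum_{u\text{ child of }v}\sigma(u,Q).$$

**LEMMA 3.3.**

(a) *$\sigma^-(v,Q)$ is the maximum of $C(Q)-C(Q\cup A)$ over all sets $A$ whose members $i$ satisfy $\emptyset\ne R(Q,i)\subseteq D(v)-v$.*

(b) *$\sigma(v,Q)$ is the largest of $\sigma^-(v,Q)$ and the numbers*

$$C(Q)-C(Q+j)+\sigma^-(v,Q+j),\qquad j\text{ entering }Q\text{ at }v.$$

(c) *The optimal value of (2.1) is $\min_j\bigl(C(\{j\})-\sigma^-(n,\{j\})\bigr)$.*

**PROOF.** (a) By Theorem 3.2, the facilities in question form the disjoint union of the sets $A(u,Q)$ over the children $u$ of $v$. Opening members of $A(u,Q)$ changes the service only within $D(u)$. Since the sets $D(u)$ are disjoint, the savings add.

(b) By (a) we have $\sigma(v,Q)\ge\sigma^-(v,Q)$. Let $j$ enter $Q$ at $v$, and let $A$ attain $\sigma^-(v,Q+j)$ in (a). For $i\in A$,

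$$\emptyset\ne R(Q+j,i)\subseteq R(Q,i)\subseteq R(Q+j,i)\cup R(Q,j)\subseteq D(v).$$

Hence $A+j\subseteq A(v,Q)$, and $\sigma(v,Q)$ is at least each of the stated numbers.

Conversely, let $A$ be a smallest set attaining $\sigma(v,Q)$, and open $Q\cup A$. Every member of $A$ serves some vertex, since otherwise it could be dropped.

*Case 1: $v$ is served by a member of $Q$.* Then no region $R(Q,i)$ with $i\in A$ contains $v$. By (a), $\sigma(v,Q)\le\sigma^-(v,Q)$.

*Case 2: $v$ is served by $j\in A$.* Then $v\in R(Q,j)\subseteq D(v)$, so $j$ enters $Q$ at $v$. For $i\in A-j$, the region $R(Q+j,i)$ is nonempty, lies in $D(v)$ and does not contain $v$. By (a), $C(Q+j)-C(Q\cup A)\le\sigma^-(v,Q+j)$, as required.

(c) By (a), each term of the minimum is the cost of a solution. Let $S$ be a smallest optimal solution, and let $j\in S$ serve the root. Every $i\in S-j$ serves some vertex, so $\emptyset\ne R(\{j\},i)\subseteq V-n$. Hence $C(\{j\})-C(S)\le\sigma^-(n,\{j\})$. □

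In (b) the set $Q$ grows. The next lemma cuts it back to at most $k$ facilities. A nonempty set $S$ is *exposed at $u$* if, when $S$ is open, every member serves some vertex outside $D(u)$. For $X\subseteq V$, let $S[X]$ be the set of members of $S$ which serve a vertex of $X$.

**LEMMA 3.4.** *Let $S$ be exposed at $u$ and let $S'=S[B(u)]$. Then $1\le|S'|\le k$, and $S'$ is exposed at every vertex of $D(u)$. Each vertex of $D(u)\cup B(u)$ is served by the same facility under $S$ and under $S'$. Moreover $A(u,S)=A(u,S')$, and every subset of this set gives the same saving with respect to $S$ and $S'$. In particular $\sigma(u,S)=\sigma(u,S')$.*

**PROOF.** No set is exposed at the root, so $1\le|B(u)|\le k$. Every member of $S'$ serves a vertex of $B(u)$, and $B(u)$ is disjoint from $D(u)$. This proves the first assertion.

Suppose $i\in S$ serves a vertex of $D(u)$. The set $R(S-i,i)$ of vertices served by $i$ is connected (Property 2 of the Appendix), and it has a vertex outside $D(u)$. It therefore meets $B(u)$ (Property 1), so $i\in S'$. This proves the second assertion.

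Whether a facility enters at $z\in D(u)$ depends only on the facilities serving $B(z)+z$. This set lies in $D(u)\cup B(u)$ by Property 1, so $A(u,S)=A(u,S')$. Opening members of this set changes the service only within $D(u)$, where $S$ and $S'$ agree. □

We store the savings in difference form. Put

$$y(v,Q)=\sigma(v,Q)-\sigma^-(v,Q),\qquad y(I,Q)=\sum_{z\in I}y(z,Q).$$

Then $\sigma(v,Q)=y(D(v),Q)$. By Lemma 3.3(b), $y(v,Q)=0$ unless some facility enters $Q$ at $v$. So for each $Q$ at most $m$ of these numbers are nonzero.

Call $(v,Q,j)$ an *event* if $1\le|Q|\le k$, $Q$ is exposed at $v$, and $j$ enters $Q$ at $v$. For an event, $Q+j$ is exposed at every child of $v$: facility $j$ serves $v$, and the service outside $D(v)$ is unchanged. Define

$$g(v,Q,j)=C(Q)-C(Q+j)+\sum_{I\text{ group of }v}\Bigl(y\bigl(I,(Q+j)[B(I)]\bigr)-y(I,Q)\Bigr).\tag{3.1}$$

If $|Q|\le k$ and $Q$ is exposed at $v$, then Lemmas 3.3(b) and 3.4 give

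$$y(v,Q)=\max\bigl(\{0\}\cup\{g(v,Q,j)\mid (v,Q,j)\text{ is an event}\}\bigr).\tag{3.2}$$

In the algorithm, a value $y(v,Q)$ which has not been assigned is read as zero.

**ALGORITHM 3.5.**

```
begin root the network; list the events by their vertex;
      for v := 1 step 1 to n-1
      do for each event (v,Q,j)
         do compute g := g(v,Q,j) from (3.1);
            if g > y(v,Q) then y(v,Q) := g; J(v,Q) := j fi
         od
      od;
      choose j minimizing C({j}) - y(V-n,{j});
      S(n) := {j}; O := {j};
      for v := n-1 step -1 to 1
      do Q := S(parent of v)[B(v)]; S(v) := Q;
         if y(v,Q) > 0 then S(v) := Q + J(v,Q); O := O + J(v,Q) fi
      od
end
```

**LEMMA 3.6.** *The set $O$ constructed by Algorithm 3.5 is an optimal solution of (2.1).*

**PROOF.** Every value $y(z,Q')$ occurring in (3.1) has $z<v$, $|Q'|\le k$ and $Q'$ exposed at $z$. By (3.2) and induction on $v$, the first loop therefore computes $y(v,Q)$ correctly whenever $|Q|\le k$ and $Q$ is exposed at $v$. A singleton is exposed at every $v<n$, so the chosen $j$ attains the minimum in Lemma 3.3(c).

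Let $Q_v$ be the set $Q$ used at $v$ in the last loop. By induction from the root, $Q_v$ is exposed at $v$ and $S(v)$ is exposed at the children of $v$.

We claim that for $v<n$ the facilities added at the vertices of $D(v)$ form a subset of $A(v,Q_v)$ attaining $\sigma(v,Q_v)$. Suppose this holds for the children $u$ of $v$. Their sets attain $\sigma(u,S(v))$ by Lemma 3.4, so their union attains $\sigma^-(v,S(v))$. If $y(v,Q_v)=0$, the claim follows at once. Otherwise it follows from the choice of $J(v,Q_v)$ and the first part of the proof of Lemma 3.3(b). The same argument at the root shows that $O-j$ attains $\sigma^-(n,\{j\})$. □

To evaluate (3.1) without visiting all clients we need the following lemma, which is also proved in the Appendix.

**LEMMA 3.7.** *For each of the three location problems, after $n\log^{O(1)}n$ preprocessing time, any distance $d(u,v)$ and any value $C(S)$ with $1\le|S|\le k+1$ can be computed in $\log^{O(1)}n$ time.*

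**THEOREM 3.8.** *For fixed $k$, the minimum cost covering problem, the minimum cost operating problem and the uncapacitated plant location problem on a partial $k$-tree can be solved in $(n+m^{k+1})\log^{O(1)}n$ time.*

**PROOF.** Store for each vertex its ancestors $1,2,4,\dots$ levels higher. Consider each of the $O(m^{k+1})$ pairs $(Q,j)$ with $|Q|\le k$. Membership of a vertex in $R(Q,j)$ is decided by $O(1)$ distance queries. If $s_j\notin R(Q,j)$, the region is empty. Otherwise, by Theorem 3.2, binary search on the path from $s_j$ to the root finds the vertex at which $j$ enters $Q$.

A set $Q$ is exposed at $v$ exactly when every $i\in Q$ enters $Q-i$ at a vertex outside $D(v)$. Since $D(v)$ is an interval, this is now a constant time test. Hence all events can be listed within the stated bound.

For each $Q$ keep the nonzero values $y(v,Q)$ in order of increasing $v$, together with their partial sums. They are produced in this order, and a sum over an interval takes two binary searches. With Lemma 3.7, each evaluation of (3.1) takes $\log^{O(1)}n$ time. So does each of the $m$ evaluations at the root, and each of the $n-1$ steps of the last loop. □

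A second implementation avoids the logarithms and allows any cost functions.

**THEOREM 3.9.** *For fixed $k$, problem (2.1) on a partial $k$-tree, with arbitrary nondecreasing functions $\varphi_v$, can be solved in $O(nm^k)$ time.*

**PROOF.** The distances from one vertex of a partial $k$-tree to all others can be found in $O(n)$ time [10]. So all values $e_j(v)$ take $O(nm)$ time. Next we find the preference order of each vertex. For $k\ge2$ we sort, in $O(nm\log m)$ time. For $k=1$ we sort at one vertex and traverse $G$. Crossing an edge preserves the order among the facilities on either side of it, so each further order is obtained by one merge.

For each $Q$ with $1\le|Q|\le k$, compute in $O(n)$ time the partial sums of $t(1,Q),\dots,t(n,Q)$ and the largest vertex, if any, served by each member. By Theorem 3.2, exposure can then be tested in constant time. Keep the partial sums of $y(\cdot,Q)$ in an array of length $n$, filled as $v$ increases. For an event, Lemma 3.4 gives

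$$C(Q)-C(Q+j)=\sum_{z\in D(v)}t(z,Q)-c_j-t(v,\{j\})-\sum_{I\text{ group of }v}\ \sum_{z\in I}t\bigl(z,(Q+j)[B(I)]\bigr).$$

Thus (3.1) takes constant time.

It remains to list the events. Let $v<n$ and $B(v)=\{b_1,\dots,b_h\}$. For a tuple of facilities $(j_1,\dots,j_h)$, let $L(j_1,\dots,j_h)$ consist of all $j$ such that, for every $a$, vertex $v$ prefers $j$ to $j_a$ and vertex $b_a$ prefers $j_a$ to $j$. If $Q$ is exposed at $v$ and $j_a\in Q$ serves $b_a$, then by Lemma 3.4 this list is exactly the set of facilities entering $Q$ at $v$.

For an arbitrary tuple, every member of the list enters $\{j_1,\dots,j_h\}$ at $v$. A set arises from at most $k^k$ tuples at a given vertex. By Theorem 3.2, the lists of all vertices together therefore have length $O(m^{k+1})$.

To construct them, fix $v$ and $j_2,\dots,j_h$. Put the facilities satisfying the conditions for $a\ge2$ in a doubly linked list, in the preference order of $v$. Let $j_1$ run through all facilities in the preference order of $b_1$, best first, and delete $j_1$ from the linked list if it is present. After this deletion, $L(j_1,\dots,j_h)$ is the initial segment which $v$ prefers to $j_1$. One such sweep takes $O(m)$ time plus the length of its output. The total time is $O(nm^k+m^{k+1})$, which is $O(nm^k)$ since $m\le n$. □

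## 4. EXAMPLES

We use the network of Example 3.1 with facilities at the vertices 3, 5 and 6, named after their locations. Braces and commas are omitted from sets of facilities. There are four events.

| $v$ | $Q$ | $j$ | $R(Q,j)$ |
|---|---|---|---|
| 3 | 56 | 3 | $\{1,2,3\}$ |
| 5 | 3 | 5 | $\{4,5\}$ |
| 5 | 6 | 3 | $\{1,2,3,5\}$ |
| 5 | 6 | 5 | $\{1,3,4,5\}$ |

Facility 5 also enters the set 36 at vertex 5, but that set is not exposed there. All other entries are at the root. Formula (3.2) becomes

$$\begin{aligned}y(3,56)&=\max\{0,\ C(56)-C(356)\},\\ y(5,3)&=\max\{0,\ C(3)-C(35)\},\\ y(5,6)&=\max\{0,\ C(6)-C(36),\ C(6)-C(56)+y(3,56)\}.\end{aligned}$$

The optimal value is $\min\{C(3)-y(5,3),\ C(5),\ C(6)-y(5,6)\}$.

### 4.1. The minimum cost covering problem

Let all radii and all facility costs be 2, so that $p_v=7$. Each facility misses one vertex. Sets of one, two and three facilities cost 9, 4 and 6. We find $y(3,56)=0$ and $y(5,3)=y(5,6)=5$, and the optimal value is 4.

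The three neighborhoods all contain vertex 3, yet no two are nested. Opening one half of each facility gives a fractional cover of cost 3. So the linear programming approach of [12] does not solve this instance.

### 4.2. The minimum cost operating problem

Keep the radii and costs. Let $p_1=1$ and let all other penalties be 5. Now $C(3)=C(5)=7$ and $C(6)=3$. We find $y(5,3)=3$ and $y(3,56)=y(5,6)=0$. The algorithm opens facility 6 alone, at total cost 3.

### 4.3. The uncapacitated plant location problem

Let $c_3=4$, $c_5=c_6=1$ and $w_3=3$, and let all other weights be 1. Then

$$C(3)=13,\quad C(5)=C(6)=14,\quad C(35)=C(36)=10,\quad C(56)=11,\quad C(356)=9.$$

We find $y(3,56)=2$, $y(5,3)=3$ and $y(5,6)=5$. The optimal value is $\min\{10,14,9\}=9$. The algorithm opens facility 6 at the root, then facility 5, and then facility 3.

## 5. OPTIMALITY OF THE EXPONENT

In this section algorithms run on a random access machine with words of logarithmic length. We use the following standard, unproved assumption; see ABBOUD, VASSILEVSKA WILLIAMS & WEIMANN [1] and LINCOLN, VASSILEVSKA WILLIAMS & WILLIAMS [13].

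**HYPOTHESIS 5.1** (minimum weight clique). *For every integer $K\ge3$ and every $\varepsilon>0$ there is a $c$ such that the minimum weight of a $K$-clique, in a graph on $N$ vertices with integer edge weights in $[-N^c,N^c]$, cannot be computed in $O(N^{K-\varepsilon})$ time.*

The reduction passes through an intermediate problem. In a *table problem*, each variable $x$ ranges over $\{0,\dots,L_x-1\}$, where $L_x\ge2$. We minimize a sum of explicitly listed integer functions of one variable and of two variables. The latter are called *tables*. The *size* of the problem is the number of listed values. Its *graph* joins two variables if they share a table.

For a table $f(x,x')$ and for $1\le a<L_x$, $1\le b<L_{x'}$, put

$$\Delta f(a,b)=f(a,b)-f(a-1,b)-f(a,b-1)+f(a-1,b-1).$$

Put $\Delta f=0$ outside this range. The table is *admissible* if $\Delta f(a,b)\ge\Delta f(a+1,b+1)$ for all $(a,b)$ in the range. This implies $\Delta f\ge0$.

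**LEMMA 5.2.** *Let $k\ge2$. Consider a table problem whose tables are admissible and whose graph is a connected partial $k$-tree. For each of the three location problems we can construct, in time linear in the size, an instance on a partial $k$-tree whose optimal value differs from that of the table problem by a known constant. Its data are integers, polynomially bounded in the size and the largest absolute listed value.*

**PROOF.** We first expand the tables, using either of the functions

$$\psi_1(z)=\begin{cases}1&z\ge0,\\0&z<0,\end{cases}\qquad\qquad \psi_2(z)=\min(z,0).$$

The expansion in $\psi_1$ is the familiar one for Monge matrices; see RUDOLF & WOEGINGER [16].

Apply $\Delta$ to $\psi(\min(x-a,x'-b))$ as a function of $(x,x')$. The result is $\psi(z)-\psi(z-1)$ where $x-a=x'-b=z$, and zero where $x-a\ne x'-b$. Set

$$\lambda_{ab}=\Delta f(a,b)\ \text{ if }\psi=\psi_1,\qquad \lambda_{ab}=\Delta f(a,b)-\Delta f(a+1,b+1)\ \text{ if }\psi=\psi_2.$$

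In both cases $\lambda_{ab}\ge0$, and $\Delta$ annihilates the remainder

$$f(x,x')-\sum_{a,b}\lambda_{ab}\,\psi(\min(x-a,x'-b)).$$

The remainder is therefore a function of $x$ plus a function of $x'$. These are determined by its values on the lines $x=0$ and $x'=0$, which can be computed in linear time. Indeed, for $\psi_1$ the sum vanishes on these lines. For $\psi_2$ its increase from $(x,0)$ to $(x+1,0)$ is $\sum_{a-b>x}\lambda_{ab}$, and similarly on the other line.

Up to a known constant the objective is now

$$\sum_xh_x(x)+\sum_\tau\lambda_\tau\psi(\mu_\tau),\qquad \mu_\tau=\min(x-a,x'-b),\tag{5.1}$$

with $h_x\ge0$ and $\lambda_\tau\ge0$. Here each *term* $\tau$ specifies $x,x',a,b$. Let $\rho$ be the number of variables, and put

$$L=\max_xL_x,\qquad W=1+\sum_x\max h_x+(4L+1)\sum_\tau\lambda_\tau.$$

The network has a *hub* $o_x$ for each variable $x$. For each value $i$ of $x$ it has a *leaf* $(x,i)$, joined to $o_x$ by an edge of length $1+i$. For each term it has a vertex $\tau$, joined to $o_x$ and $o_{x'}$ by edges of lengths $4L-a$ and $4L-b$. The facilities are located at the leaves and the term vertices.

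This network is a partial $k$-tree. It arises from the graph of the table problem by joining new vertices to one vertex or to two adjacent vertices, and then deleting the original edges.

Every edge at a term vertex is longer than $3L$. From $\tau$, the direct paths to $(x,i)$ and $(x',i')$ have lengths $4L+1+i-a$ and $4L+1+i'-b$, both at most $5L$. Every other path from $\tau$ to another facility is longer than $6L$.

Call a solution *regular* if it opens exactly one leaf of each variable. A regular solution assigns values to the variables. The nearest open facility to $\tau$, other than $\tau$ itself, is then at distance

$$4L+1+\mu_\tau.\tag{5.2}$$

*Case 1: the covering and operating problems.* Use $\psi_1$. Give leaf $(x,i)$ radius $4L$ and cost $W+h_x(i)$. Give $\tau$ radius 0 and cost $\lambda_\tau$.

Only leaves of $x$ cover $o_x$, and any one of them covers $o_x$ and all leaves of $x$. A regular solution with all term vertices open is a cover of cost less than $(\rho+1)W$. A cover which is not regular costs at least $(\rho+1)W$. So an optimal cover is regular.

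By (5.2), a regular solution must open $\tau$ exactly when $\mu_\tau\ge0$. The optimal value is therefore $\rho W$ plus the minimum of (5.1). By Section 2 this is also an instance of the operating problem.

*Case 2: the plant location problem.* Use $\psi_2$. Give hubs weight $W$, leaves weight 0, and $\tau$ weight $\lambda_\tau$. Give leaf $(x,i)$ cost $h_x(i)+(2L-1-i)W$, which is at least $LW$. Give $\tau$ cost $(4L+1)\lambda_\tau$.

Consider the cost of the open leaves of $x$ together with the transportation cost of $o_x$. If just $(x,i)$ is open, this is $2LW+h_x(i)$. If two or more leaves are open, it is at least $3LW$. If none is open, it exceeds $3LW$. A regular solution with all term vertices open costs less than $2LW\rho+W$, so an optimal solution is regular.

In a regular solution, a facility at $\tau$ serves no other vertex of positive weight. By (5.2), the better of opening and not opening it contributes

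$$\lambda_\tau\min(4L+1,\ 4L+1+\mu_\tau)=(4L+1)\lambda_\tau+\lambda_\tau\psi_2(\mu_\tau).$$

The optimal value is thus $2LW\rho+(4L+1)\sum_\tau\lambda_\tau$ plus the minimum of (5.1). □

**THEOREM 5.3.** *Let $k\ge2$ and $\varepsilon>0$. Under Hypothesis 5.1, none of the three location problems on partial $k$-trees can be solved in $O(n^{k+1-\varepsilon})$ time. This holds even for integer data bounded by a polynomial in $n$ whose degree depends on $k$ and $\varepsilon$.*

**PROOF.** We may assume $\varepsilon\le1$. Choose an integer $q$ with $\varepsilon(q+1)\ge k+2$, and let $K=(k+1)q$. Consider a graph on $\{0,\dots,N-1\}$ with polynomially bounded integer edge weights $\omega$. Extend $\omega$ to equal and nonadjacent pairs by a sufficiently large, polynomially bounded value. The clique problem is then to minimize $\sum_{a<b}\omega(u_a,u_b)$ over all tuples $(u_1,\dots,u_K)$.

As in the clique algorithm of NEŠETŘIL & POLJAK [15], we divide the positions into blocks. We use $k+1$ blocks of $q$ positions. The entries of block $\alpha$ are the base $N$ digits of a variable $X_\alpha$ with $L=N^q$ values. The weights within a block form a function of one variable.

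For positions $a<b$ in different blocks $\alpha$ and $\beta$, introduce a new variable $Y$ with $N$ values and two tables. The table on $(X_\alpha,Y)$ is 0 if $Y=u_a$, and $1+2\max|\omega|$ otherwise. The table on $(X_\beta,Y)$ is $\omega(Y,u_b)$. The minimum of their sum over $Y$ is $\omega(u_a,u_b)$.

Next we make the tables admissible. For each table $f(X,Y)$ introduce a new variable $Z$ with $N$ values. Put $M=2\max|\Delta f|$ and $H(X)=\sum_{i=1}^X(L-i)$, so that $0\le H(X)\le L^2$. Replace $f$ by the three tables

$$f(X,Y)+MH(X)Y,\qquad MH(X)Z,\qquad ML^2(Y+Z-N+1)^2$$

and the function $-M(N-1)H(X)$. The differences $\Delta$ of these tables at $(a,b)$ are

$$\Delta f(a,b)+M(L-a),\qquad M(L-a),\qquad 2ML^2,$$

so all three are admissible. With $z=Y+Z-N+1$, the four functions add up to

$$f(X,Y)+MH(X)z+ML^2z^2.$$

This is at least $f(X,Y)$, with equality for $Z=N-1-Y$. The minimum is therefore unchanged.

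The graph of the resulting problem is connected. It is contained in the graph obtained from a clique on $X_0,\dots,X_k$ by joining each $Y$, and then each $Z$, to two adjacent vertices. Since $k\ge2$, it is a partial $k$-tree. There are $O(K^2)$ tables with at most $N^{q+1}$ entries each.

Lemma 5.2 now gives, in $O(N^{q+1})$ time, a location instance with $n=\Theta(N^{q+1})$ and polynomially bounded data. An $O(n^{k+1-\varepsilon})$ algorithm would solve the clique problem in $O(N^{K-1})$ time, because

$$(q+1)(k+1-\varepsilon)=K+k+1-\varepsilon(q+1)\le K-1.$$

This contradicts Hypothesis 5.1. □

**COROLLARY 5.4.** *Let $k\ge2$, $\varepsilon>0$ and $1\le\gamma<k+1$. Under Hypothesis 5.1, none of the three problems can be solved in $O(m^{k+1-\varepsilon})$ time on partial $k$-trees with $n=\Theta(m^\gamma)$.*

**PROOF.** We may assume $\gamma\le k+1-\varepsilon$. In the instances of Theorem 5.3, all but a constant number of vertices are facility locations. Attach $\lceil m^\gamma\rceil$ new vertices to one hub by edges of length 1. They carry no facility and have weight zero. In the covering and operating problems they are covered by any open leaf of that hub. The optimal value is unchanged, and the additional work is $O(m^{k+1-\varepsilon})$. Now apply Theorem 5.3. □

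## APPENDIX

Here we prove Theorem 3.2 and Lemma 3.7. We start with two standard properties.

**Property 1.** If $z\in D(v)$, then $B(z)\subseteq D(v)\cup B(v)$. A connected set of vertices which meets both $D(v)$ and its complement meets $B(v)$.

The first statement follows by applying (R1) along the tree path from $z$ to $v$. For the second, take an edge $zu$ within the set, with $z\in D(v)$ and $u\notin D(v)$. If $z\in B(u)$, then $u$ would be a descendant of $z$, which is impossible. So $u\in B(z)$ by (R2), and hence $u\in B(v)$.

**Property 2.** A nonempty region $R(Q,j)$ contains $s_j$ and is connected in $G$.

Let $v\in R(Q,j)$, and let $u$ lie on a shortest path from $s_j$ to $v$. Then $e_j(u)=e_j(v)-d(u,v)$, while $e_i(u)\ge e_i(v)-d(u,v)$ for every $i\in Q$. Hence $e_i(u)-e_j(u)\ge e_i(v)-e_j(v)$. Ties are broken in the same way at all vertices, so $u\in R(Q,j)$.

**PROOF OF THEOREM 3.2.** Write $R=R(Q,j)$. All vertices of $B(v)$ are larger than $v$, so $j$ enters $Q$ at the largest vertex of $R$.

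Conversely, suppose $j$ enters $Q$ at $v$. The set $R$ is connected, contains $v$ and misses $B(v)$. By Property 1 it lies in $D(v)$, so $v$ is its largest vertex. By Property 2 it contains $s_j$. In particular $v$ lies on the tree path from $s_j$ to the root.

Let $u$ be on this path. If $u<v$, then $R$ contains $s_j\in D(u)$ and $v\notin D(u)$, so it meets $B(u)$. If $u\ge v$, then $R\subseteq D(u)$, so it misses $B(u)$. □

For Lemma 3.7 we use three published results, each for fixed $k$ or fixed dimension.

**Property 3** (CHAUDHURI & ZAROLIAGIS [7]). After $O(n)$ preprocessing time, a distance in a partial $k$-tree can be found in $O(\alpha(n))$ time, where $\alpha$ is the inverse Ackermann function.

**Property 4** (BODLAENDER & HAGERUP [5]). A rooted binary tree decomposition of a partial $k$-tree, of width at most $3k+2$ and depth $O(\log n)$, can be constructed in $O(n)$ time.

**Property 5** (range trees; BENTLEY [3]). A set of $s\le n$ weighted points can be preprocessed in $s\log^{O(1)}n$ time so that the total weight in any axis-parallel box is found in $\log^{O(1)}n$ time. The sides of the box may be open, closed or unbounded.

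The use of range searching across small separators is due to CABELLO & KNAUER [6]. DUCOFFE [8] applied it to the weights of service regions.

**PROOF OF LEMMA 3.7.** Distances are given by Property 3. Take the decomposition of Property 4, with bag $X_\nu$ at node $\nu$. Assign each vertex to the highest node whose bag contains it. Let $U_\nu$ be the set of vertices assigned to $\nu$ or to a descendant of $\nu$. Then $\sum_\nu|U_\nu|=O(n\log n)$, and every path from $U_\nu$ to its complement meets $X_\nu$.

For each $\nu$ and each $b\in X_\nu$, represent $u\in U_\nu$ by the point with coordinates

$$d(b,u)\quad\text{and}\quad d(b,u)-d(b',u),\ \ b'\in X_\nu-b.$$

Apply Property 5 to these points. Use the weights $p_u$ for the covering and operating problems. For plant location use two structures, with weights $w_u$ and $w_ud(b,u)$. All this takes $n\log^{O(1)}n$ time.

Given $S$, mark the nodes $\nu$ for which $U_\nu$ contains the location of a member of $S$. The marked nodes form at most $k+1$ paths to the root. For the $O(\log n)$ vertices assigned to marked nodes, compute $t(u,S)$ directly. The other vertices are partitioned into $O(\log n)$ sets $U_\nu$, where $\nu$ is an unmarked child of a marked node. For $u$ in such a set,

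$$e_S(u)=\min_{b\in X_\nu}\bigl(e_S(b)+d(b,u)\bigr).$$

The vertices $u$ for which $b$ is the smallest minimizer are those satisfying

$$d(b,u)-d(b',u)\le e_S(b')-e_S(b)\qquad\text{for all }b'\in X_\nu-b,$$

with strict inequality when $b'<b$. These conditions define a box.

For plant location, the vertices in this box pay $e_S(b)\sum w_u+\sum w_ud(b,u)$. For the other two problems they pay the total penalty in the part of the box where $d(b,u)>-e_S(b)$. Thus $C(S)$ is obtained from $O(\log n)$ distance queries and box queries. □
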